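# Limits of Local Branching for Sparse Instances of SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Neoh and Stephan gave an $O^*(1.1199^n)$ branch-and-reduce algorithm for 3-occur-SAT. We show that three ways of improving it cannot pass the base $(4/3)^{1/3}=1.1006\ldots$. First, when the algorithm branches in a longest all-negative clause, a choice that it permits, it makes at least $1.1006^n$ recursive calls on some formulas. Second, on some formulas every branching on a bounded number of variables, followed by the algorithm's reduction rules, has branching factor at least $(4/3)^{1/3}$. Third, no case analysis that finds a rule near every clause achieves a smaller factor, even with arbitrary length-decreasing local rules and a wide class of measures. The bounds are unconditional. They concern these methods and do not restrict other algorithms for the problem.

## 1 Introduction

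SAT asks whether a formula in conjunctive normal form (CNF) has a satisfying assignment. It remains NP-complete when each of the $n$ variables occurs at most three times [14], a case known as 3-occur-SAT. A sequence of branch-and-reduce algorithms lowered the base of the running time for this case from 1.1299 to 1.1199 (Table 1). The last of them, by Jain, Neoh and Stephan [8], combines a long case analysis with a new reduction rule called safe resolution. We call it the JNS algorithm, and we ask how much further such work can go.

An exponential lower bound here has to concern a method. Recent preprints give $2^{o(n)}$ algorithms for 3-SAT [4, 11], and a 3-occur formula can be written as a 3-CNF with $O(n)$ variables. We do not use these results.

Two kinds of lower bounds for branching are known. Bounds of the form $2^{\Omega(n)}$ hold for resolution on pigeonhole formulas over sparse graphs [3] and for a general model of backtracking [1]. They do not aim at a competitive base, and they do not allow arbitrary reduction rules. Williams [18] asked whether backtracking with clever simplification rules can be limited as well. Bounds with explicit bases have been proved for individual algorithms, for example by Fomin, Grandoni and Kratsch [6] and by Gaspers and Sorkin [7], but a new rule may defeat such an example. We know of no published lower bound of either kind for 3-occur-SAT whose base is close to the upper bounds.

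**Our Contributions.** Let $\lambda=(4/3)^{1/3}>1.1006$. We prove three lower bounds.

1. *Better analysis (Theorem 8.1).* The JNS algorithm leaves open which all-negative clause to branch in. If it picks a longest one, it makes at least $1.1006^n$ recursive calls on some unsatisfiable formulas. So no analysis of the algorithm as stated can lower its exponent by 16%.
2. *Deeper branching (Theorem 8.2).* Keep the reduction rules, allow safe resolution of any fixed number of variables, and allow branching on any fixed number of variables. On some formulas every such branching has factor at least $\lambda$, measured in variables.
3. *New rules and measures (Theorem 8.3).* Allow every locally correct rule that replaces a bounded connected set of clauses by shorter alternatives, possibly with new variables. Allow every measure in the sense of Definition 2. For each $c<\lambda$, there are formulas in which only an arbitrarily small fraction of the clauses lie in a rule of factor at most $c$.

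All three proofs start from pigeonhole formulas on graphs of large girth. The constant comes from the $(4/3)^h$ perfect matchings of a cubic bipartite graph on $2h$ vertices. Two of these matchings always differ along a long cycle, so local reasoning cannot exchange one for the other. A matching algorithm decides the formulas in polynomial time; Section 9 discusses what this leaves open.

| Bound | Type | Reference |
|---|---|---|
| $O^*(1.1299^n)$ | upper | Kullmann and Luckhardt [9] |
| $O^*(1.1279^n)$ | upper | Wahlström [17] |
| $O^*(1.1238^n)$ | upper | Peng and Xiao [12] |
| $O^*(1.1199^n)$ | upper | Jain, Neoh and Stephan [8] |
| $1.1006^n$ | lower, in the three settings above | **This paper** |

*Table 1: Branch-and-reduce bounds for 3-occur-SAT.*

## 2 Preliminaries

For a formula $F$, let $n(F)$ be its number of variables, $\ell(F)$ its number of literal occurrences, and $\#F$ its number of solutions. Signs are chosen so that $x$ occurs at least as often as $\neg x$. A clause is *all-negative* if it has no positive literal. To *resolve* a variable is to replace the clauses containing it by their non-tautological resolvents. We write $F[\rho]$ for $F$ under a partial assignment $\rho$.

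We use two facts about graphs. There are cubic graphs of arbitrarily large girth [5], and their bipartite double covers are cubic bipartite graphs of large girth. Every cubic bipartite graph on $2h$ vertices has at least $(4/3)^h$ perfect matchings (Voorhoeve [16]).

### 2.1 Method of Analysis

If the branches of a rule eliminate $n_1,\dots,n_s$ variables, its branching factor $\tau(n_1,\dots,n_s)$ is the positive root of $\sum_i x^{-n_i}=1$. The factor is at least $\lambda$ exactly when $\sum_i\lambda^{-n_i}\ge1$. Our third result uses the following more general notions.

**Definition 1 (Local rule).** An *$r$-local rule* for a 3-occur formula $F$ picks a set $K$ of at most $r$ clauses that is connected through common variables. These clauses *lie in* the rule. A variable of $K$ is *shared* if it also occurs in $F\setminus K$, and *private* otherwise. The rule returns 3-occur formulas $F_i=(F\setminus K)\cup K_i$, for $i=1,\dots,s$, such that:

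1. every variable of $K_i$ is shared or does not occur in $F\setminus K$;
2. $\ell(K_i)<\ell(K)$;
3. an assignment to the shared variables extends to a solution of $K$ if and only if it extends to a solution of some $K_i$.

Reduction rules are the case $s=1$. Subsumption, resolution, safe resolution and branching are all local rules whenever they act on a bounded connected set of clauses, shorten the formula and keep it 3-occur.

**Definition 2 (Measure).** A *measure* is a function $\mu$ on 3-occur formulas for which there is a constant $b$ with two properties: $0\le\mu(F)\le n(F)+b$, and deleting literals from one clause raises $\mu$ by at most $b$. A rule is *$c$-good* if $\sum_i c^{\mu(F_i)}\le c^{\mu(F)}$.

For $\mu=n$, a branching is $c$-good when its factor is at most $c$. A measure need not be a sum of local weights, or even computable.

## 3 Algorithm and Construction

The JNS algorithm always performs the first applicable step below. We list only the features that we need.

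- **Steps 1 and 2** stop if $F$ is empty, has an empty clause, or has no all-negative clause.
- **Step 3** removes subsumed clauses, tautologies and repeated literals, and propagates unit clauses.
- **Step 4** sets pure literals, and then resolves variables with one occurrence of each sign.
- **Step 5** requires two variables that occur together in two clauses.
- **Step 6a** requires a clause with literals of both signs. **Steps 6b and 6c** require clauses containing $\neg x\lor\neg y$, $x\lor u$ and $y\lor u$.
- **Step 6d** performs the safe resolution of a set of at most 10 variables, if this lowers $n(F)$.
- **Step 7** branches on a variable of an all-negative clause, if the factor is at most 1.1199.
- **Step 8** sets to 1 all variables that are in no all-negative clause.
- **Step 9** branches on two variables. **Step 10** calls the algorithm of Beigel and Eppstein [2].

The *safe resolution* of $V$ resolves the variables of $V$ and applies step 3. It then names repeated subclauses until no variable occurs more than three times. Naming a nonempty subclause $C$ replaces $(C\lor\alpha),(C\lor\beta)$ by $(z\lor\alpha),(z\lor\beta)$ and the *definition* $(\neg z\lor C)$, where $z$ is new.

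**Definition 3 (Pigeonhole formula).** A *pigeon graph* $G$ is a bipartite graph between *pigeons* of degree at least 2 and *holes* of degree exactly 3. The formula $F_G$ has a variable $x_e$ for each edge $e$ and the clauses

$$\bigvee_{e\ni p}\neg x_e\quad\text{for each pigeon }p,\qquad (x_e\lor x_f)\quad\text{for each two edges }e,f\text{ at a hole}.$$

We identify edges with their variables. An edge is *used* if $x_e=0$ and *unused* if $x_e=1$.

Each variable occurs twice positively and once negatively. With $h$ holes, $n(F_G)=3h$ and $\ell(F_G)=9h$. If there are also $h$ pigeons, the solutions of $F_G$ are the perfect matchings of $G$.

### 3.1 Paper Overview

Section 4 determines the effect of the reduction rules on $F_G$. Section 5 follows the algorithm on a random pigeon graph. Section 6 treats deeper branching. Section 7 treats arbitrary local rules and can be read independently of Sections 4–6. Section 8 derives the three theorems.

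## 4 Steps 1–6: Reducing pigeonhole formulas

The main task is to show that safe resolution gains nothing in the absence of short cycles.

**Lemma 4.1.** *Let $G$ be a pigeon graph of girth greater than $|V|+1$. Then the safe resolution of $V$ in $F_G$ does not lower the number of variables.*

*Proof.* Put $n=n(F_G)$. Form $G_V$ by detaching each edge outside $V$ from its pigeon, so that it ends in a leaf of its own. This graph is a forest.

A *Hall tree* is a subtree $T$ of $G_V$ that contains a hole, has exactly two edges at each of its holes, and has all $V$-edges at each of its pigeons. Its clause $C_T$ consists of

- the literals $x_e$ for the edges $e\notin V$ of $T$, and
- the literals $\neg x_e$ for the edges $e\notin V$ whose pigeon in $G$ belongs to $T$.

No $C_T$ is a tautology, since that would give a cycle of length at most $|V|+1$.

We claim that resolving $V$ leaves the clauses $C_T$ and the clauses of the pigeons with no edge in $V$. We also claim that there are at least $n$ Hall trees and that every edge lies in at least two.

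For $V=\emptyset$, the Hall trees are the pairs of edges at a hole, and the claims hold. Now add the $V$-edges $e_1,\dots,e_j$ of one further pigeon $p$. They lie in different components of the previous forest. Suppose that $e_i$ lies in $k_i\ge2$ trees. Resolving these variables replaces those $\sum k_i$ trees by all $\prod k_i\ge\sum k_i$ ways of joining, at $p$, one tree through each $e_i$. Distinct trees through an edge are kept or extend to distinct trees. This proves the claims.

The order of resolution is immaterial after step 3. Indeed, regard the literals outside $V$ as independent atoms. Every order then yields a monotone CNF for the same function, and its minimal clauses are unique.

Call all surviving positive literals *markers*. For each pigeon with edges both inside and outside $V$, also make one of its surviving negative literals a marker. There are at most $|V|$ negative markers.

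A leaf of a Hall tree $T$ is a detached end or a pigeon with exactly one $V$-edge. In both cases it contributes a marker to $C_T$, so $C_T$ has at least two markers. If all markers of $C_T$ lie in $C_{T'}$, then $T'$ contains the leaves of $T$ and hence contains $T$. No edge can be added at a vertex of a Hall tree, so $T'=T$. In particular, step 3 removes none of the clauses above. Both literals of every variable outside $V$ still occur.

Now consider the naming phase. Unfolding the definitions always gives back the clauses $C_T$, with no literal repeated. A new variable is created in two clauses, so it takes part in the unfolding of at least two different clauses $C_T$. Call it *live* if its own unfolding contains a marker, and let $N$ be the number of live variables.

In the final formula, count the occurrences of markers and the positive occurrences of live variables. Every variable occurs at most three times, at least once negatively. So the count is at most
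$$2(n-|V|)+|V|+2N.$$
The definition of each live variable contributes at least one. What remains of each $C_T$ contributes at least two: otherwise a single live variable would carry all markers of $C_T$ into another clause $C_{T'}$. So the count is at least $2n+N$. Hence $N\ge|V|$. ∎

**Lemma 4.2.** *Let $k\ge1$ and let $G$ be a nonempty pigeon graph of girth greater than $k+1$. Then none of steps 1–6 and 8 applies to $F_G$, even if step 6d allows sets of $k$ variables.*

*Proof.* Steps 1–4, 6a and 8 are excluded by the form of the clauses. Steps 5, 6b and 6c would need two edges with the same pigeon and the same hole. Lemma 4.1 excludes step 6d. ∎

To describe the effect of an assignment, we use two *forcing rules*.

- (F1) An unassigned edge adjacent to a used edge becomes unused.
- (F2) An unassigned edge becomes used if all other edges at one of its ends are unused.

Forcing stops at a *conflict*, which is a vertex with two used edges or with only unused edges. To *contract* a hole with two edges is to delete it and merge its two pigeons.

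**Lemma 4.3.** *Suppose that forcing extends $\rho$ to $\rho^*$ without conflict. Delete from $G$ the edges assigned by $\rho^*$ and the ends of the used edges. Suppose that every remaining cycle has a hole of degree 3, and obtain $G'$ by contracting all holes of degree 2. Then steps 3 and 4 turn $F_G[\rho]$ into $F_{G'}$. Every hole missing from $G'$ has an edge that is unused in $\rho^*$.*

*Proof.* Rule (F1) at a hole and rule (F2) at a pigeon are the possible unit propagations. Rule (F1) at a pigeon and rule (F2) at a hole are the possible pure literal steps. Since $\rho^*$ is closed under forcing and has no conflict, these steps reach $\rho^*$ in any order.

Each remaining vertex then has at least two edges. A hole with two edges $e,f$ gives clauses $(x_e\lor x_f)$, $(\neg x_e\lor\alpha)$ and $(\neg x_f\lor\beta)$, which step 4 turns into $(\alpha\lor\beta)$. This is a contraction. It creates no unit clause or pure literal, and by the assumption on cycles it creates no tautology. It causes no subsumption, because each literal involved occurs only once.

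Finally, a deleted hole has two unused edges, and a contracted hole has one. ∎

## 5 Step 7: Branching in a longest clause

In this section, step 7 first tries the variable of least index among those in the longest all-negative clauses. Fix $0<\varepsilon\le1/2$, a large constant $W$ depending on $\varepsilon$, and $g=20W$.

Take $h$ holes of degree 3 and $h$ pigeons of degrees $2,4,3,\dots,3$. Call the pigeon of degree 2 *special*. A graph $G$ is given by pairing the $3h$ half-edges, or *stubs*, of the pigeons with those of the holes. Each variable is indexed by its pigeon stub.

Let $U$ be the Heawood graph with every edge subdivided by a pigeon. It has 21 pigeons, 14 holes and girth 12. The input is the unsatisfiable formula $F_{G\cup U}$, where the union is disjoint.

Given a perfect matching $M$ of $G$, we follow the branches that agree with $M$. We use two operations, each of which removes one hole.

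- To *take* a pigeon, remove it together with the hole matched to it and the three edges at that hole.
- To *drop* an edge outside $M$, delete it and contract its hole.

Let $e$ be the edge of least index at a pigeon of maximum degree, and let $p$ be that pigeon. If $e\notin M$, drop $e$. If $e\in M$, take $p$, then take pigeons of degree 1 while there are any, and then drop the remaining edges of $p$. Those edges stay at their holes until they are removed or dropped. Ties are broken by index. Repeat this, and stop as soon as $\lfloor\varepsilon h\rfloor$ holes remain. Throughout, the surviving edges of $M$ form a perfect matching.

A pigeon is *heavy* if it was merged from more than $W$ original pigeons. The pair $(G,M)$ is *clean* if $G$ has girth greater than $g$, and the process neither merges a heavy pigeon nor removes a hole adjacent to the special pigeon.

**Lemma 5.1.** *If $G$ forms a clean pair with $Z$ perfect matchings, the algorithm makes at least $Z/3^{\varepsilon h}$ recursive calls on $F_{G\cup U}$.*

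*Proof.* Fix a clean pair. Every current pigeon contains at most $2W$ original ones. A cycle through at most five current pigeons would give a cycle of length at most $20W$ in $G$. So every current graph has girth at least 12, and by Lemma 4.2 the algorithm reaches step 7 on its formula.

The part coming from $G$ has equally many pigeons and holes, and the special pigeon has degree 2. Hence $p$ has degree at least 4 and is not in $U$. Setting $x_e=1$ eliminates the three variables at the hole of $e$. Setting $x_e=0$ eliminates the variables at all holes of $p$, of which there are at least 12. The factor is at most $\tau(3,12)<1.1199$, as in [8, Lemma 5.4, Case 3], so step 7 does branch on $x_e$.

In the branch that agrees with $M$, our operations are those of Lemma 4.3. Rule (F2) is never needed at a hole, because a hole that is not taken loses at most its edge to $p$. Since $U$ is untouched, every call returns False, and so both branches of every branching are visited.

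Map $M$ to the last call entered before the process stops. The graph $G$ and this call determine all the operations. The matching is then determined by its edges at the remaining holes, by undoing the operations. A take tells us which edge was used. In a drop, exactly one of the two merged pigeons is matched elsewhere, and the hole is matched to the other. So at most $3^{\varepsilon h}$ matchings map to one call. ∎

**Lemma 5.2.** *Fix $M$ and pair the other stubs uniformly at random. If $W$ is large enough, then for large $h$ the pair $(G,M)$ is clean with probability at least $(1-\varepsilon)^{2h}h^{-O(1)}$.*

*Proof.* We reveal edges only when they are needed, and call unrevealed stubs *free*. The pigeon clauses are known at all times, so the next operation is always determined. With $s$ holes left, each side has $2s$ free stubs, two at every hole.

A take reveals the partners of the two free stubs of its hole. A drop first reveals the hole of the dropped edge, which is matched to some pigeon $q$. It then reveals the partner of that hole's other free stub, which belongs to some pigeon $q'$. Each partner is uniform among at least $\varepsilon h$ free stubs.

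Call a partner *forbidden* in either of two cases:

- it belongs to the special pigeon, to a heavy pigeon, or to a hole matched to one of these;
- it is within distance $g$ of the stub being revealed, in the graph formed by $M$ and the revealed edges.

At most $B=4^{g+2}$ partners are forbidden for the second reason. Avoiding them creates no cycle of length at most $g$ and makes $p,q,q'$ distinct.

**The run of the process.** Let $a_q$ be the number of free stubs of a pigeon $q$, and let $S=\sum_q a_q^2$. A taken pigeon is included while it still has free stubs. Initially $S\le5h$. Put $\Lambda=10\exp(16/\varepsilon)$.

There are at most $h/W$ heavy pigeons, so their holes have at most $2h/W$ free stubs. While $S\le\Lambda h$, the heavy pigeons have at most $h\sqrt{\Lambda/W}$ free stubs, by Cauchy–Schwarz. Choose $W$ so that both bounds are at most $\varepsilon^2h/2$. For large $h$, at most an $\varepsilon$ fraction of the partners is then forbidden.

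Consider the modified process that picks each partner uniformly among those not forbidden, and aborts when $S>\Lambda h$. Each choice has at most twice its original probability. Only a drop increases $S$, and it does so by at most $2a_qa_{q'}$. Given the past,
$$\mathbb E[a_q]\le2\cdot\frac{2s}{s}=4,\qquad \mathbb E[a_{q'}\mid q]\le\frac{2S}{\varepsilon h}.$$
So each operation multiplies $\mathbb E[S]$ by at most $1+16/(\varepsilon h)$. There are at most $h$ operations, so the final value satisfies $\mathbb E[S]\le\Lambda h/2$. By Markov's inequality, the process aborts with probability at most $1/2$.

A run reveals at most $2h$ partners. The original process therefore avoids all forbidden partners with probability at least $\frac12(1-\varepsilon)^{2h}$.

**The remaining edges.** After such a run, $m=2\lfloor\varepsilon h\rfloor$ stubs are free on each side. Pair the first $m-B$ pigeon stubs in turn, each with a partner at distance greater than $g$. This can be done in at least $(m-B)!$ ways. Pair the last stubs arbitrarily, giving edges $e_1,\dots,e_B$. Every cycle of length at most $g$ now uses some $e_i$.

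For large $h$, we can choose $f_1,\dots,f_B$ among the other $m-B$ edges, at distance greater than $g$ from one another and from all the $e_i$. Exchange the hole stubs of $e_i$ and $f_i$ for each $i$.

Suppose that a cycle of length at most $g$ remains. It uses an exchanged edge, and so passes through an end of some $f_i$. From there it follows old edges to the next exchanged edge, which it can only meet at the other end of $f_i$. So $f_i$ lay on a cycle of length at most $g$ before the exchange. That cycle used some $e_j$, contrary to the choice of $f_i$.

Each resulting pairing arises in at most $m^{2B}$ ways. Hence at least an $m^{-3B}$ fraction of the $m!$ completions has girth greater than $g$. ∎

## 6 Beyond Step 9: Deeper branching

In this section $G$ is a cubic bipartite graph. We first show that a small assignment forces little.

**Lemma 6.1.** *If $\rho$ assigns at most $t$ edges and $G$ has girth greater than $8t+2$, then at most $20t$ edges are assigned when forcing stops.*

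*Proof.* Suppose that (F2) has made $m$ edges used. These edges and those of $\rho$ have at most $2m+2t$ ends.

Each application of (F2) relies on two unused edges. Each of those is assigned by $\rho$ or leads to an end of an earlier used edge, and only an edge of $\rho$ can serve in two applications. So the ends span at least $3m-t$ edges. For $m=3t+1$, this would give a cycle of length at most $8t+2$.

Hence $m\le3t$. Every edge is adjacent to four others, so at most $5(m+t)\le20t$ edges are assigned. ∎

Let $T$ be a forest in $G$ formed by a set of pigeons and all their holes. An edge at a hole of $T$ is *inner* if its pigeon is in $T$, and *outer* otherwise. A *configuration* is a set of inner and outer edges that covers every vertex of $T$ exactly once. The next proof uses the entropy expression behind the Bethe permanent [15].

**Lemma 6.2.** *Choose one edge at each of $\Delta$ holes of $T$. At most a $(3/4)^\Delta$ fraction of the configurations avoids all chosen edges.*

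*Proof.* Let $T$ have $a$ holes and $a'$ pigeons, and thus $a-2a'$ components. A single hole has three configurations. Attaching a pigeon with two new holes at an outer edge extends each configuration in four ways, whether or not it contains that edge. So the number of configurations is
$$3^{a-2a'}4^{a'}=(4/3)^a(3/2)^{2(a-a')}.\tag{1}$$

Let $X$ be uniform among the configurations that avoid the chosen edges, assuming there is one. Let $X_v$ be the edge covering $v$, let $X_e$ indicate whether $e\in X$, and put $y_e=\Pr[e\in X]$. Root each component of $T$. The chain rule for entropy, conditioning each $X_v$ only on the indicator of the edge to its parent, gives
$$H(X)\le\sum_{v\in T}H(X_v)-\sum_{e\text{ inner}}H(X_e)=\sum_{v\text{ hole}}\beta_v-\sum_{e\text{ outer}}(1-y_e)\log(1-y_e),$$
where
$$\beta_v=\sum_{e\ni v}\bigl(-y_e\log y_e+(1-y_e)\log(1-y_e)\bigr).$$

At a hole we have $y_1+y_2+y_3=1$. Writing $\{i,j,k\}=\{1,2,3\}$ and using Jensen's inequality,
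$$\beta_v=\sum_i y_i\log\frac{(1-y_j)(1-y_k)}{y_i}\le\log\sum_i(1-y_j)(1-y_k)\le\log\frac43.$$
The last step holds because the three numbers $1-y_i$ sum to 2. If some $y_i$ is 0, the terms of $\beta_v$ cancel and $\beta_v=0$.

There are $3(a-a')$ outer edges, and their values $y_e$ sum to $a-a'$. By concavity they contribute at most $2(a-a')\log(3/2)$. Therefore
$$H(X)\le(a-\Delta)\log(4/3)+2(a-a')\log(3/2).$$
Comparing with (1) proves the lemma. ∎

## 7 Beyond Step 6: Arbitrary local rules

Arbitrary rules may destroy the pigeonhole structure, so we argue about solutions instead of syntax. The next proof is in the spirit of locality arguments in distributed computing [10].

Consider a search tree of $r$-local rules. We call the application of a rule along a branch a *move*. A move $K\to K_i$ *involves* the variables of $K$ and $K_i$. For the analysis, every variable of $K_i$ that is not shared gets a fresh name. A *round* is a sequence of consecutive moves that involve pairwise disjoint sets of variables.

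**Lemma 7.1.** *For all $r$ and $D$, the following holds for cubic bipartite graphs $G$ of large enough girth. If every branch of a search tree of $r$-local rules for $F_G$ consists of at most $D$ rounds, then*
$$\#F_G\le\sum_{F\text{ a leaf}}\#F.$$

*Proof.* By condition 3 of Definition 1, each solution of $F_G$ can be carried down some branch. This gives an assignment to all variables on the branch that satisfies all formulas on it. Suppose that two different solutions give assignments $\sigma,\sigma'$ on the same branch that agree on the variables of the leaf. We derive a contradiction.

Measure distances between edges of $G$ in its line graph, and place each original variable at its edge. For each move, let its *anchor* be the position of some variable of $K$, and place its fresh variables there.

After $j$ rounds, any two variables of a clause are within distance $r^j$. This follows by induction, since a move uses at most $r$ connected clauses, all of which existed before its round. Hence every variable involved in a move is within distance $R=r^D$ of its anchor.

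Let $e$ be an edge of $G$ on which $\sigma$ and $\sigma'$ differ, and put $A=(2D+1)R$. The *guide* of a move is $\sigma'$ if its anchor is within distance $A$ of $e$, and $\sigma$ otherwise.

We build an assignment $\pi$ backwards, starting from the common values at the leaf. To undo a move $K\to K_i$, we must assign its private variables. If $\pi$ agrees with the guide on the shared variables, we *copy* the guide. Otherwise we take any values that satisfy $K$; they exist by condition 3. In the end $\pi$ satisfies $F_G$.

We claim that a move in round $j$, with anchor at distance $d$ from $e$,

- copies $\sigma'$ if $d\le A-2R(D-j)$, and
- copies $\sigma$ if $d>A+2R(D-j)$.

We use downward induction on $j$. Consider a shared variable of the move. If it survives to the leaf, all three assignments agree on it. Otherwise it is private in a move of a later round, whose anchor is within $2R$ of the present one. By induction, that move copies the same guide. This proves the claim.

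The variable $x_e$ does not survive to the leaf. So it is private in a move anchored within distance $R$ of $e$, and $\pi(x_e)=\sigma'(x_e)\ne\sigma(x_e)$. The claim also shows that $\pi$ agrees with $\sigma$ on every edge at distance greater than $(4D+2)R$ from $e$.

Thus two distinct perfect matchings differ only within distance $(4D+2)R$ of $e$. Their symmetric difference contains a cycle, which is impossible for large girth. ∎

**Lemma 7.2.** *Fix $c>1$, $\delta>0$, $r$ and a measure $\mu$. Suppose that in every satisfiable 3-occur formula with sufficiently many clauses, at least a $\delta$ fraction of the clauses lie in a $c$-good $r$-local rule. Then for all $\eta>0$ and integers $L\ge2$ there is a constant $D$ with the following property. For every large cubic bipartite $G$ with $h$ holes, $F_G$ has a search tree of $r$-local rules in which*

1. *every leaf has at most $2^{\eta h}$ solutions;*
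2. *there are at most $c^{3h+b}(2c^b)^{9h/L}$ leaves;*
3. *every branch consists of at most $D$ rounds.*

*Proof.* Make a node a leaf if its formula is unsatisfiable or has at most $\eta h$ variables. This gives property 1.

At any other node, apply a $c$-good rule that involves no variable of an earlier move of the current round. If there is none, start a new round and apply any $c$-good rule.

After each rule, *cut* long clauses as long as possible. A cut splits a clause with at least $2L$ literals into two parts of at least $L$ literals each, and branches on which part to keep. Only clauses of $K_i$ are cut, so the rule and its cuts together form one $r$-local rule. Between these rules, all clauses have fewer than $2L$ literals. An inner node therefore has more than $\eta h/(2L)$ clauses, and the hypothesis applies to it.

Every move lowers $\ell$, and every cut lowers it by at least $L$. So a branch has at most $9h$ moves and at most $9h/L$ cuts. Give a formula $F$ reached after $j$ cuts the weight $c^{\mu(F)}(2c^b)^{-j}$. Neither a good rule nor a cut increases the total weight. The root has weight at most $c^{3h+b}$, and each leaf has weight at least $(2c^b)^{-9h/L}$. This gives property 2.

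Suppose that a new round starts after a round of $u$ moves. Those moves involve at most $4rLu$ variables, which occur in at most $12rLu$ clauses. Every good rule contains one of these clauses. A clause shares variables with fewer than $4L$ others, so at most $12rLu(4L)^r$ clauses lie in good rules.

By hypothesis this number is at least $\delta\eta h/(2L)$. Hence $u\ge\gamma h$ for a constant $\gamma>0$ independent of $G$. A branch thus has at most $9/\gamma+1$ rounds. ∎

## 8 Final Results

**Theorem 8.1.** *Let step 7 of the JNS algorithm first try the variable of least index in the longest all-negative clauses. For every large $n$ divisible by 3, there is an unsatisfiable 3-occur formula with $n$ variables on which the algorithm makes at least $1.1006^n$ recursive calls.*

*Proof.* Use the construction of Section 5 with $n=3h+42$. As in Schrijver and Valiant [13], we count pairs $(G,M)$ by choosing $M$ first. The average number of perfect matchings of a pairing is
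$$\frac{(8\cdot3^{h-2})\,3^h\,h!\,(2h)!}{(3h)!}=\frac89\cdot\frac{9^h}{\binom{3h}{h}}\ge\frac89\Bigl(\frac43\Bigr)^h,$$
since $\binom{3h}{h}\le(27/4)^h$.

By Lemma 5.2, some $G$ forms a clean pair with at least $(4/3)^h(1-\varepsilon)^{2h}h^{-O(1)}$ matchings. By Lemma 5.1, the number of calls is at least
$$\Bigl(\tfrac43(1-\varepsilon)^2\,3^{-\varepsilon}\Bigr)^h h^{-O(1)}.$$
Since $1.1006^3<4/3$, a small enough $\varepsilon$ gives the theorem. ∎

The $O^*(\alpha^{(d-2)n})$ algorithm of [8] for $d$ occurrences is this algorithm when $d=3$. So its analysis cannot be improved to any $\alpha<1.1006$ valid for all $d$.

**Theorem 8.2.** *Fix $t,k\ge1$ and let $G$ be a cubic bipartite graph of large enough girth. Allow step 6d to use sets of $k$ variables. Then none of steps 1–6 and 8 applies to $F_G$. Moreover, every branching of $F_G$ by a decision tree on at most $t$ variables, followed by these steps, has branching factor at least $\lambda$. This holds even if branches that reach an empty clause are not counted.*

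*Proof.* The first statement is Lemma 4.2. Let $\rho_1,\dots,\rho_s$ be the branches, and apply forcing to each. Take all pigeons adjacent to a hole that has an assigned edge in some branch, and let $T$ consist of these pigeons and their holes. By Lemma 6.1, the size of $T$ is bounded in terms of $t$, so $T$ is a forest.

Every configuration agrees with some $\rho_i$. It then agrees with all values forced by $\rho_i$, so that branch has no conflict. By Lemma 4.3, the branch reduces to $F_{G'}$, where $G'$ has $\Delta_i\le20t$ fewer holes than $G$. The girth of $G'$ still exceeds $k+1$, so by Lemma 4.2 no further reduction applies. The branch therefore eliminates exactly $n_i=3\Delta_i$ variables.

Each of the $\Delta_i$ holes has an edge that is assigned or forced to be unused. By Lemma 6.2, at most a $(3/4)^{\Delta_i}=\lambda^{-n_i}$ fraction of the configurations agrees with $\rho_i$. Summing over the branches that agree with some configuration gives $\sum_i\lambda^{-n_i}\ge1$. ∎

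**Theorem 8.3.** *Let $1<c<\lambda$, $\delta>0$ and $r\ge1$, and let $\mu$ be a measure. There are satisfiable 3-occur formulas with arbitrarily many clauses in which less than a $\delta$ fraction of the clauses lie in a $c$-good $r$-local rule.*

*Proof.* Suppose not. Choose $\eta$ and $L$ such that $2^\eta c^3(2c^b)^{9/L}<4/3$, and take $D$ from Lemma 7.2. For cubic bipartite graphs of large girth, Voorhoeve's bound and Lemmas 7.1 and 7.2 give
$$(4/3)^h\le\#F_G\le2^{\eta h}\,c^{3h+b}\,(2c^b)^{9h/L}.$$
This is false for large $h$. ∎

**Corollary 8.4.** *Fix $c>1$, $r$ and a measure. Suppose that a case analysis finds, in every satisfiable 3-occur formula, a $c$-good $r$-local rule within distance $r$ of every clause, where clauses are adjacent if they share a variable. Then $c\ge\lambda$.*

*Proof.* Add a shortest path from the given clause to $K$, unchanged, to $K$ and to every $K_i$. Every clause then lies in a $c$-good $2r$-local rule. Apply Theorem 8.3. ∎

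## 9 Conclusion

The base 1.1199 cannot be lowered past $(4/3)^{1/3}$ by a sharper analysis of the JNS algorithm as stated. Nor can this be done by bounded branching with its reduction rules, or by a case analysis that finds a length-decreasing local rule near every clause.

The bounds leave room for non-local reasoning. Theorem 8.3 does not cover global steps such as steps 2, 8 and 10, or analyses that depend on a few exceptional places in a formula. On the formulas of Theorem 8.2, the JNS algorithm passes to step 10, which [8] charges at $O^*(1.1092^n)$. Bipartite matching, which also appears in [2], decides those formulas in polynomial time. Theorem 8.1 includes step 10, but an algorithm that tested for matching instances before branching would escape our example.

Two questions remain. Can local rules achieve every base above $(4/3)^{1/3}$? And what is the limit when a matching algorithm may be called at every node?
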